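\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cy}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title[Uniqueness outside a null set]{Uniqueness of Trajectories outside a Null Set for Monotone Inverse Quasi-Variational Networks and DC Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the neural network of Dey and Reich for inverse quasi-variational inequalities in $\R^n$. We keep their Lipschitz condition on the projections, but allow the governing mapping to be any everywhere defined maximal monotone mapping. We prove that the points where trajectories branch or merge, together with all points reachable from them, form a set of Lebesgue measure zero. Thus almost every state has a unique past, and almost every initial point has a unique trajectory for a positive time. The discretized network converges to this trajectory until it enters the exceptional set. An example shows that uniqueness can fail afterwards for an open set of initial points. The theorem covers a general class of differential inclusions built from monotone mappings. In particular, if a Hamiltonian is a difference of finite convex functions, then its Hamiltonian inclusion has exactly one maximal solution through almost every point. For this class, the almost everywhere uniqueness question of DiPerna and Lions therefore has a positive answer.
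\end{abstract}

\maketitle

\section{Introduction}\label{Sec:1}

We work in $\R^n$ with its Euclidean inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. Given $f:\R^n\to\R^n$ and a mapping $\Phi:\R^n\to2^{\R^n}$ with nonempty, closed and convex values, the \emph{inverse quasi-variational inequality problem} (IQVIP) asks for a point $x^*$ with
\begin{equation}\label{IQVIP}
f(x^*)\in\Phi(x^*)\quad\text{and}\quad\ip{x^*}{y-f(x^*)}\ge0\quad\forall y\in\Phi(x^*).
\end{equation}
The case of constant $\Phi$ was studied by He et al.\ \cite{HHL}, and the general case by Aussel et al.\ \cite{AGM}. Extending a model of Zou et al.\ \cite{Zou}, Dey and Reich \cite{DR} associated with \eqref{IQVIP} the neural network
\begin{equation}\label{NN}
\dot x=\lambda(t)\{P_{\Phi(x)}(f(x)-\alpha x)-f(x)\},
\end{equation}
where $\alpha>0$ and $P$ denotes the nearest point projection. A positive continuous factor $\lambda(t)$ only changes the time scale, so we take $\lambda\equiv1$. They showed that \eqref{NN} has unique trajectories if $f$ is Lipschitz continuous and
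\begin{equation}\label{Pk}
\|P_{\Phi(x)}(z)-P_{\Phi(y)}(z)\|\le\kappa\|x-y\|\quad\forall x,y,z\in\R^n.
\end{equation}
Later work has removed their moving set assumption from the analysis of the discretization \cite{TV} and has introduced second order systems \cite{HTV}, still for Lipschitz $f$.

Lipschitz continuity is a serious restriction in an \emph{inverse} problem. Here $f$ typically arises by inverting a monotone cost mapping. Inversion preserves monotonicity, but not regularity. The inverse of the quartic link cost used in \cite{HTV} has a fourth-root singularity, and a cost with a flat piece has a set-valued inverse. This leads to the question studied here: to what extent does the network determine its trajectories if $f$ is only monotone?

If $\Phi\equiv\{0\}$, then \eqref{NN} becomes $\dot x\in-f(x)$. Its flow is nonexpansive, and Cellina \cite{Cel} proved that almost every point also has a unique past. Lions and Seeger \cite{LS} treat one-sided Lipschitz fields more generally. For other $\Phi$, however, the network involves a \emph{composition} of two monotone mappings, and the one-sided Lipschitz estimate is lost. The same obstacle appears for gradient flows of convex functions in normed spaces, which need not be contractive \cite{OS}, and for Hamiltonian systems with convex Hamiltonians.

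All these vector fields have locally bounded variation. The theory of DiPerna and Lions \cite{DL}, extended to bounded variation by Bouchut \cite{Bou}, Ambrosio \cite{Amb}, and Bianchini and Bonicatto \cite{BB}, yields under suitable incompressibility assumptions a unique \emph{flow with bounded compression}. It does not exclude other solutions of the differential equation. DiPerna and Lions asked whether the solution is in fact unique for almost every initial point. Caravenna and Crippa \cite{CC} proved this for $W^{1,p}$ fields with $p>n$ and bounded divergence. Bru\'e, Colombo and De Lellis \cite{BCD} extended the result to derivatives in the Lorentz space $L^{n,1}$, and disproved it for $p<n$. Giri and Sorella \cite{GS} gave autonomous Hamiltonian counterexamples. The derivative of a monotone mapping is in general only a measure, so our fields are far less regular than those covered by these positive results.

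We prove that monotonicity can replace the missing regularity. Let $f$ be maximal monotone and everywhere defined, and let \eqref{Pk} hold with any $\kappa$. Then all branching and merging of trajectories of \eqref{NN}, and everything that follows such an event, takes place in one forward invariant set of Lebesgue measure zero (Theorem \ref{T:network}). This is a case of Theorem \ref{T:main}, which concerns a general class of inclusions. Another case is Theorem \ref{T:Ham}: if $H$ is a DC function on $\R^{2d}$, that is, a difference of finite convex functions, then
\[
\dot z\in J\partial H(z)
\]
has exactly one maximal solution through almost every point. As far as we know, this is new even for Newton's equation with a general convex potential.

The proof compares an arbitrary trajectory with a typical one, as in \cite{CC,BCD}. Its use of thin cylinders, oriented by Alberti's rank one theorem \cite{Alb}, is inspired by \cite{Bou,Amb,BB}. We add two ingredients. First, monotonicity turns integral estimates on these cylinders into estimates at \emph{every} point, which a single exceptional trajectory cannot evade. This excludes branching. Second, a trajectory that merges with a typical one compresses the whole slab between them. That slab must carry little mass, and we show that this happens rarely.

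Section \ref{Sec:2} contains the setting and the tools. The main estimate is proved in Section \ref{Sec:3}, and the uniqueness theorems in Section \ref{Sec:4}. Sections \ref{Sec:5} and \ref{Sec:6} give consequences for stability and discretization. The example in Section \ref{Sec:7} shows that forward uniqueness for all times can fail on an open set. Section \ref{Sec:8} concludes the paper.

\section{Preliminaries}\label{Sec:2}

We write $|E|$ for Lebesgue measure, $B(x,r)$ for a closed ball, and $B_R=B(0,R)$. For a unit vector $\nu$, we denote by $\Pi_\nu$ the orthogonal projection onto $\nu^\perp$.

We consider the differential inclusion
\begin{equation}\label{DI}
\dot x\in F(x):=-\conv\{G(x,p):p\in f(x)\},\qquad f(x)=f_1(x)\times\dots\times f_m(x),
\end{equation}
under the following hypotheses.
\begin{itemize}
\item[(H1)] Each $f_i:\R^n\to2^{\R^n}$ is maximal monotone and has nonempty values.
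\item[(H2)] The mapping $G:\R^n\times(\R^n)^m\to\R^n$ is locally Lipschitz, and $G(x,p_1,\dots,p_m)$ is a monotone mapping of each $p_i$ when the other variables are fixed.
\item[(H3)] For each $i$, either $f_i$ is the subdifferential of a convex function, or the Jacobian $\partial_{p_i}G$ is symmetric almost everywhere.
\end{itemize}
A \emph{trajectory} is a locally absolutely continuous curve, defined on an interval, that satisfies \eqref{DI} almost everywhere. The network \eqref{NN} corresponds to $m=1$ and
\begin{equation}\label{Gnet}
G(x,p)=p-P_{\Phi(x)}(p-\alpha x).
\end{equation}
For continuous $f$, its trajectories are the classical solutions of \eqref{NN}. For set-valued $f$, taking the convex hull enlarges the class of solutions, and uniqueness is proved in this larger class. In that case we read \eqref{IQVIP} with some $p\in f(x^*)$ in place of $f(x^*)$.

We recall some facts about monotone mappings from \cite{AA}. Each $f_i$ is locally bounded and upper semicontinuous, has compact convex values, and is single-valued almost everywhere. It belongs to $BV_{\rm loc}$, and $\ip{Df_i\,e}{e}$ is a nonnegative measure for every $e\in\R^n$. Its mollifications $f_i^k$ are monotone, and they are gradients if $f_i$ is a subdifferential. Upper semicontinuity and convexity of the values give
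\begin{equation}\label{moll}
x_k\to x\quad\Longrightarrow\quad\dist(f^k(x_k),f(x))\to0.
\end{equation}

Let $\mu=|Df|=|\nabla f|\,dx+\mu^s$ be the total variation measure of $f$, split into its absolutely continuous and singular parts. We use the Poincar\'e inequality and the translation estimate for $BV$ functions \cite{AFP}, as well as the following result.

\begin{theorem}[Alberti \cite{Alb}]\label{T:Alb}
If $u\in BV_{\rm loc}(\R^n;\R^k)$, then the density of the singular part $D^su$ with respect to $|D^su|$ has rank one $|D^su|$-almost everywhere.
\end{theorem}

Applied to $f$, this gives a Borel field $\xi$ of unit vectors with $D^sf_i=(a_i\otimes\xi)\mu^s$ and $\|a_i\|\le1$. By monotonicity, at $\mu^s$-almost every point we have $\ip{a_i}{e}\ip{\xi}{e}\ge0$ for all $e$. Hence $a_i$ is a multiple of $\xi$. For orthogonal unit vectors $e$ and $\nu$ it follows that
\begin{equation}\label{rank1}
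|D\ip{f_i}{e}|\le|\nabla f|\,dx+\|\Pi_\nu\xi\|\,\mu^s.
\end{equation}

The mapping $F$ is upper semicontinuous and has nonempty compact convex values. The next lemma is therefore standard \cite{AC}.

\begin{lemma}\label{L:closure}
Assume (H1) and (H2). Through every point there is a trajectory defined for small positive and negative times. If equi-Lipschitz curves $x_k$ converge uniformly to $x$ on an interval and $\dist(\dot x_k(t),F(x(t)))\to0$ for almost every $t$, then $x$ is a trajectory.
\end{lemma}

\begin{definition}
A trajectory $X$ on $[a,b]$ is \emph{isolated} if every trajectory on a subinterval of $[a,b]$ that agrees with $X$ at one time agrees with $X$ on that whole subinterval.
\end{definition}

\begin{definition}\label{D:N}
A point $x$ is a \emph{branching point} if there are two trajectories on some $[0,\delta]$ that equal $x$ at time $0$ and do not coincide on any $[0,\delta']$ with $0<\delta'\le\delta$. \emph{Merging points} are defined in the same way with intervals $[-\delta,0]$. A \emph{junction} is a point of either kind. The \emph{exceptional set} $N$ consists of all junctions and all points that can be reached from a junction along a trajectory in positive time. We put
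\[
\tau(x)=\sup\{t\ge0:\text{some trajectory has }X(0)=x\text{ and }X(t)\notin N\},
\]
with $\sup\emptyset=0$.
\end{definition}

By definition, no trajectory can leave $N$ as time increases.

\section{Isolation of typical trajectories}\label{Sec:3}

In this section we assume only (H1) and (H2). We begin by bounding the oscillation of one component of $f_i$ by the derivative of that component, up to an error with an arbitrarily small coefficient.

\begin{lemma}\label{L:osc}
Let $e$ be a unit vector, $\Lambda\ge1$, and $p,p'\in f_i(B(x,r))$. Then
\[
\frac{\ip{p-p'}{e}}{r}\le\frac{C_\Lambda}{r^n}\,|D\ip{f_i}{e}|\big(B(x,(\Lambda+2)r)\big)
+\frac{C}{\Lambda r^n}\sum_{\pm}\mu\big(B(x\pm\Lambda re,2r)\big),
\]
where $C$ depends only on $n$, and $C_\Lambda$ only on $n$ and $\Lambda$.
\end{lemma}

\begin{proof}
Let $p\in f_i(y)$ and $p'\in f_i(y')$ with $y,y'\in B(x,r)$. Put $c=y+\Lambda re$ and $c'=y'-\Lambda re$, and denote by $\bar f(c)$ the mean of $f_i$ over $B(c,r)$. Average the inequality $\ip{f_i(c+w)-p}{\Lambda re+w}\ge0$ over $w\in B_r$. Since $w$ has mean zero, the Poincar\'e inequality gives
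\[
\Lambda r\ip{p-\bar f(c)}{e}\le\frac1{|B_r|}\int_{B_r}\ip{f_i(c+w)-\bar f(c)}{w}\,dw\le Cr^{2-n}\mu(B(c,r)).
\]
In the same way, $\Lambda r\ip{\bar f(c')-p'}{e}\le Cr^{2-n}\mu(B(c',r))$. The Poincar\'e inequality for $\ip{f_i}{e}$ on $B(x,(\Lambda+2)r)$ gives
\[
\ip{\bar f(c)-\bar f(c')}{e}\le C_\Lambda r^{1-n}|D\ip{f_i}{e}|\big(B(x,(\Lambda+2)r)\big).
\]
The three estimates together prove the lemma.
\end{proof}

For a unit vector $\nu$, define the upper semicontinuous function
\[
\pi_r^\nu(x)=\frac1r\sum_{i=1}^m\diam\Pi_\nu f_i(B(x,r)).
\]
Fix a closed ball $B$, and let $B'$ be the concentric ball whose radius is larger by one. For a cube $Q$, let $kQ$ be the concentric cube with $k$ times its side.

\begin{lemma}\label{L:loc}
For each $\delta>0$ there are a constant $A>0$, finitely many closed cubes $Q$ of one grid that cover $B$ and satisfy $5Q\subset B'$, and unit vectors $\nu_Q$, such that
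\[
\sum_Q\int_{3Q}\big(\pi_r^{\nu_Q}(x)-A\big)^+dx\le\delta
\]
for all sufficiently small $r>0$.
\end{lemma}

\begin{proof}
For any grid, the cubes $5Q$ overlap at most $6^n$ times. For $A_0>0$ put
\[
\mu_Q=(|\nabla f|-A_0)^+dx+\|\Pi_{\nu_Q}\xi\|\,\mu^s .
\]
We claim that $\sum_Q\mu_Q(5Q)$ can be made arbitrarily small. For the first term, take $A_0$ large. For the second, approximate $\xi$ in $L^1(B',\mu^s)$ by a continuous field $\tilde\xi$. Choose $\nu_Q$ so that $\tilde\xi(c_Q)$ is a multiple of $\nu_Q$, where $c_Q$ is the center of $Q$. Then $\|\Pi_{\nu_Q}\xi\|\le\|\xi-\tilde\xi(c_Q)\|$, and the claim follows by taking a fine grid.

Apply Lemma \ref{L:osc} to each $f_i$ and each vector of an orthonormal basis of $\nu_Q^\perp$. By \eqref{rank1}, for these vectors $|D\ip{f_i}{e}|\le A_0\,dx+\mu_Q$. The term $A_0\,dx$ contributes at most a constant $A=A(n,m,\Lambda,A_0)$. By Fubini's theorem, for small $r$,
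\[
\sum_Q\int_{3Q}(\pi_r^{\nu_Q}-A)^+dx\le C'_\Lambda\sum_Q\mu_Q(5Q)+\frac{C'}{\Lambda}\mu(B'),
\]
where $C'$ depends only on $n,m$, and $C'_\Lambda$ only on $n,m,\Lambda$. First choose $\Lambda$ so that the last term is at most $\delta/2$. Then use the claim for the other term.
\end{proof}

We now turn to the velocities. Let $0<\varepsilon<1/4$ and $r>0$, and put $\rho=6r/\varepsilon$. For a unit vector $\nu$, define the cylinders and the slab
\begin{align*}
\Cy_\nu(a,b)&=\{w:|\ip{w}{\nu}|\le ar,\ \|\Pi_\nu w\|\le br/\varepsilon\},\\
S_\nu&=\{w:0\le\ip{w}{\nu}\le r,\ \|\Pi_\nu w\|\le r/\varepsilon\}.
\end{align*}
Choose $L>0$ so that $\|G(y,p)-G(y',p')\|\le L(\|y-y'\|+\sum_i\|p_i-p'_i\|)$ for $y,y'\in B'$ and for all $p_i,p_i'$ of norm at most $3\sup\{\|q\|:q\in f_i(B')\}$. Set
\[
g_\nu(x)=9\cdot2^{n-1}mL\,\frac{\mu(x+\Cy_\nu(5,\frac12))}{|S_\nu|},\qquad
d_\nu(x)=K_\varepsilon\big(1+\pi_\rho^\nu(x)\big),
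\]
where $K_\varepsilon=150L\varepsilon^{-3}$.

\begin{lemma}\label{L:vel}
Suppose that $B(x,\rho)\subset B'$ and $y,y'\in x+\Cy_\nu(3,3)$. For $v\in F(y)$ and $v'\in F(y')$,
\begin{align}
\|v-v'\|&\le r\,(g_\nu(x)+d_\nu(x)),\label{E1}\\
\ip{v-v'}{\nu}&\le r\,d_\nu(x)\qquad\text{if }\ip{y-y'}{\nu}\ge\varepsilon r.\label{E2}
\end{align}
\end{lemma}

\begin{proof}
By convexity, it suffices to treat $v=-G(y,p)$ and $v'=-G(y',p')$ with $p\in f(y)$ and $p'\in f(y')$. Put $\omega_i=\diam\Pi_\nu f_i(B(x,\rho))$, so that $\sum_i\omega_i=\rho\pi^\nu_\rho(x)$. For $z,z'\in B(x,\rho)$, $q\in f_i(z)$ and $q'\in f_i(z')$, monotonicity gives $0\le\ip{q-q'}{\nu}\ip{z-z'}{\nu}+2\rho\omega_i$. Hence
\begin{equation}\label{order}
\ip{z-z'}{\nu}\ge\varepsilon r\quad\Longrightarrow\quad\ip{q-q'}{\nu}\ge-12\varepsilon^{-2}\omega_i.
\end{equation}

Suppose that $\ip{y-y'}{\nu}\ge\varepsilon r$, and put $\tilde p_i=p'_i+\ip{p_i-p'_i}{\nu}^+\nu$. By \eqref{order}, $\|\tilde p_i-p_i\|\le13\varepsilon^{-2}\omega_i$. Changing one variable at a time and using (H2), we get $\ip{G(y',\tilde p)-G(y',p')}{\nu}\ge0$. Therefore
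\[
\ip{v-v'}{\nu}\le\|G(y,p)-G(y',\tilde p)\|\le L\Big(2\rho+13\varepsilon^{-2}\sum_i\omega_i\Big)\le r\,d_\nu(x).
\]

For \eqref{E1}, consider the set
\[
U=x+\{w:4r<\ip{w}{\nu}<5r,\ \|\Pi_\nu w\|<r/(2\varepsilon)\},
\]
whose measure is $2^{1-n}|S_\nu|$. For almost every $z\in U$, apply \eqref{order} to the pairs $(z,y)$ and $(y',z-9r\nu)$, and then interchange $y$ and $y'$. This yields
\[
|\ip{p_i-p'_i}{\nu}|\le\|f_i(z)-f_i(z-9r\nu)\|+24\varepsilon^{-2}\omega_i.
\]
By the translation estimate, the integral over $U$ of the first term on the right is at most $9r\,\mu(x+\Cy_\nu(5,\frac12))$. Since $\|\Pi_\nu(p_i-p_i')\|\le\omega_i$, averaging over $U$ gives
\[
\|v-v'\|\le r\,g_\nu(x)+L\Big(2\rho+25\varepsilon^{-2}\sum_i\omega_i\Big)\le r\,(g_\nu(x)+d_\nu(x)).\qedhere
\]
\end{proof}

For a measure $\eta$ on $C([0,T];\R^n)$, let $\eta_t$ be its image under $X\mapsto X(t)$. In the next theorem, isolation refers to all trajectories of \eqref{DI}, including those outside the support of $\eta$.

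\begin{theorem}\label{T:iso}
Assume (H1) and (H2). Let $\eta$ be a finite Borel measure concentrated on trajectories $X:[0,T]\to B$. Suppose that $\eta_t(E)\le M|E|$ for all $t\in[0,T]$ and all Borel sets $E$. Then $\eta$-almost every trajectory is isolated.
\end{theorem}

\begin{proof}
Fix $0<\varepsilon<1/4$ and apply Lemma \ref{L:loc} with $\delta=\varepsilon^2/K_\varepsilon$. Divide $[0,T]$ into closed intervals $I$ of equal length $h$. Choose $h$ so small that $K_\varepsilon(1+A)h\le\varepsilon/2$ and that a trajectory in $B$ travels at most the side of a cube in time $h$. Then, on each $I$, every trajectory in $B$ stays in some $3Q$. These choices do not depend on $r$. We take $r$ so small that the estimate of Lemma \ref{L:loc} holds at scale $\rho$ and $3Q+B_\rho\subset5Q$. Below, $C$ denotes constants that depend only on $n,m,L,M,T$ and $\mu(B')$.

\emph{Step 1: a small set of trajectories.} Define the set of points at which the slab carries little mass:
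\[
Z_t^\nu=\{x:\eta_t(x+S_\nu)\le2^{n+1}M\varepsilon|S_\nu|\}.
\]
The function $(t,x)\mapsto\eta_t(x+S_\nu)$ is upper semicontinuous, so these sets are jointly Borel. We claim that
\begin{equation}\label{thin}
\eta_t\big(Z_t^\nu\cap(y+\Cy_\nu(5,\tfrac12))\big)\le10\cdot2^{n+1}M\varepsilon|S_\nu|\quad\forall y\in\R^n.
\end{equation}
Indeed, cut the cylinder into ten layers of height $r$. A nonempty compact subset of $Z_t^\nu$ lying in one layer has a point $x$ at which $\ip{x}{\nu}$ is least, and it is contained in $x+S_\nu$. So its measure is at most $2^{n+1}M\varepsilon|S_\nu|$. Inner regularity proves \eqref{thin}.

Put $Z_{t,Q}=Z_t^{\nu_Q}\cup Z_t^{-\nu_Q}$ and
\begin{align*}
J_1(X)&=\sum_Q\int_0^T\big[\mathbf 1_{3Q}\,(\pi_\rho^{\nu_Q}-A)^+\big](X(t))\,dt,\\
J_2(X)&=\sum_Q\int_0^T\big[\mathbf 1_{3Q}\,g_{\nu_Q}\big](X(t))\,dt,\\
J_3(X)&=\sum_Q\int_0^T\big[\mathbf 1_{3Q\cap Z_{t,Q}}\,g_{\nu_Q}\big](X(t))\,dt.
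\end{align*}
Lemma \ref{L:loc} gives $\int J_1\,d\eta\le MT\varepsilon^2/K_\varepsilon$. For a Borel set $E\subset3Q$, Fubini's theorem gives
\[
\int_Eg_\nu\,d\eta_t\le\frac{C}{|S_\nu|}\int_{5Q}\eta_t\big(E\cap(y+\Cy_\nu(5,\tfrac12))\big)\,d\mu(y).
\]
Hence $\int J_2\,d\eta\le C$ by the bound on $\eta_t$, and $\int J_3\,d\eta\le C\varepsilon$ by \eqref{thin}. By Markov's inequality, the set
\[
\mathcal E_r=\Big\{J_1>\frac{\varepsilon}{2K_\varepsilon}\Big\}\cup\Big\{J_2>\frac1{2\varepsilon}\Big\}\cup\Big\{J_3>\frac12\Big\}
\]
satisfies $\eta(\mathcal E_r)\le C\varepsilon$.

We shall prove that a trajectory $X:[0,T]\to B$ which is not isolated belongs to $\mathcal E_r$ for all sufficiently small $r$. All such trajectories then lie in $\liminf_j\mathcal E_{1/j}$, whose measure is at most $C\varepsilon$ by Fatou's lemma. Since $\varepsilon$ is arbitrary, this proves the theorem.

\emph{Step 2: motion near $X$.} Let $X$ not be isolated. Then one of the intervals $I$ contains times $t_0$ and $t_1$, and there is a trajectory $Y$ defined between them, such that $W=Y-X$ satisfies
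\[
W(t_1)=0\quad\text{and}\quad W(t_0)\ne0.
\]
Choose $Q$ with $X(I)\subset3Q$, and write $\nu=\nu_Q$ and $\Cy=\Cy_\nu$. Take $r$ so small that $W(t_0)\notin\Cy(3,3)$, and suppose that $X\notin\mathcal E_r$. Then
\begin{equation}\label{good}
\int_Id_\nu(X(t))\,dt\le\varepsilon,\qquad\int_I(g_\nu+d_\nu)(X(t))\,dt\le\frac1{2\varepsilon}+\varepsilon<\frac1\varepsilon.
\end{equation}
Consider any trajectories $Y_1,Y_2$ on $[a,b]\subset I$ that stay in $X(t)+\Cy(3,3)$. Lemma \ref{L:vel} and \eqref{good} imply:
\begin{itemize}
\item[(i)] the length of the curve $Y_1-Y_2$ on $[a,b]$ is less than $r/\varepsilon$;
\item[(ii)] if $\ip{Y_1-Y_2}{\nu}\le0$ at time $a$, then $\ip{Y_1-Y_2}{\nu}\le2\varepsilon r$ on $[a,b]$.
\end{itemize}
For (ii), note that the derivative of $\ip{Y_1-Y_2}{\nu}$ is at most $r\,d_\nu(X(t))$ at almost all times when this function is at least $\varepsilon r$.

\emph{Step 3: branching.} Suppose that $t_0>t_1$. From time $t_1$ until $W$ first reaches the boundary of $\Cy(3,3)$, properties (i) and (ii), applied to $(Y,X)$ and $(X,Y)$, give $\|\Pi_\nu W\|<r/\varepsilon$ and $|\ip{W}{\nu}|\le2\varepsilon r$. So $W$ cannot reach that boundary, a contradiction.

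\emph{Step 4: merging.} Suppose that $t_0<t_1$. Let $t_2$ be the last time in $[t_0,t_1]$ at which $W$ lies on the boundary of $\Cy(2,2)$. By (i), $\|\Pi_\nu W\|<r/\varepsilon$ on $[t_2,t_1]$. Thus $|\ip{W(t_2)}{\nu}|=2r$. Replacing $\nu$ by $-\nu$ changes none of $\Cy$, $g_\nu$, $d_\nu$, (i) and (ii), so we may assume that $\ip{W(t_2)}{\nu}=2r$. Let $t_3\in(t_2,t_1)$ be the first later time with $\ip{W(t_3)}{\nu}=r$. By \eqref{E1} and \eqref{good},
\begin{equation}\label{cross}
\int_{t_2}^{t_3}g_\nu(X(t))\,dt\ge1-\varepsilon>\frac12.
\end{equation}

Fix $t\in[t_2,t_3]$, and let $Y'$ be any trajectory on $[0,T]$ with $Y'(t)\in X(t)+S_\nu$. At time $t$ we have $\ip{X}{\nu}\le\ip{Y'}{\nu}\le\ip{Y}{\nu}$. On $[t,t_1]$, as long as $Y'-X$ stays in $\Cy(3,3)$, properties (i) and (ii) give
\[
-2\varepsilon r\le\ip{Y'-X}{\nu}\le\ip{W}{\nu}+2\varepsilon r<3r,\qquad\|\Pi_\nu(Y'-X)\|<2r/\varepsilon.
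\]
Therefore $Y'-X$ never reaches the boundary of $\Cy(3,3)$, and these bounds hold up to time $t_1$. Since $W(t_1)=0$, we obtain $Y'(t_1)\in X(t_1)+\Cy(2\varepsilon,2)$. This holds for every such $Y'$, so
\[
\eta_t(X(t)+S_\nu)\le\eta_{t_1}\big(X(t_1)+\Cy(2\varepsilon,2)\big)\le M|\Cy(2\varepsilon,2)|=2^{n+1}M\varepsilon|S_\nu|.
\]
Thus $X(t)\in Z_{t,Q}$ for all $t\in[t_2,t_3]$. Now \eqref{cross} gives $J_3(X)>1/2$, contrary to $X\notin\mathcal E_r$.
\end{proof}

\section{Existence and uniqueness}\label{Sec:4}

Hypothesis (H3) allows us to construct measures to which Theorem \ref{T:iso} applies.

\begin{lemma}\label{L:eta}
Assume (H1)--(H3). Let $\chi\ge0$ be a smooth function supported in a closed ball $B$, and consider \eqref{DI} with $G$ replaced by $\chi(x)G(x,p)$. There is $c\ge0$ such that, for every $T>0$, some finite Borel measure $\eta$ concentrated on trajectories $X:[0,T]\to B$ satisfies
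\[
\eta_T(E)=|E\cap B|\quad\text{and}\quad\eta_t(E)\le e^{cT}|E|
\]
for all $t\in[0,T]$ and all Borel sets $E$.
\end{lemma}

\begin{proof}
Let $f^k$ and $G^k$ be mollifications, and put $b^k(x)=-\chi(x)G^k(x,f^k(x))$. The matrices $\partial_{p_i}G^k$ and $Df_i^k$ have positive semidefinite symmetric parts. By (H3), one of the two is symmetric, so their product has nonnegative trace. Hence
\[
\operatorname{div}b^k=-\ip{\nabla\chi}{G^k}-\chi\tr\partial_xG^k-\chi\sum_i\tr(\partial_{p_i}G^k\,Df^k_i)\le c,
\]
with $c\ge0$ independent of $k$. The flow $\phi^k_s$ of $b^k$ preserves $B$, and $|\phi_s^k(E)|\le e^{cs}|E|$ for $s\ge0$.

Let $\eta^k$ be the image of Lebesgue measure on $B$ under $z\mapsto(\phi^k_{t-T}(z))_{0\le t\le T}$. Its marginals have the two stated properties. The fields $b^k$ are uniformly bounded, so all the $\eta^k$ are supported in one compact set of equi-Lipschitz curves. A subsequence converges weakly to a measure $\eta$, and the properties of the marginals pass to the limit. Each curve in the support of $\eta$ is a uniform limit of integral curves of the $b^k$ along a subsequence. By \eqref{moll} and Lemma \ref{L:closure}, it is a trajectory.
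\end{proof}

We can now prove the main result. The set $N$ and the time $\tau$ are those of Definition \ref{D:N}.

\begin{theorem}\label{T:main}
Assume (H1)--(H3). Then the following hold for \eqref{DI}.
\begin{itemize}
\item[(a)] The exceptional set $N$ has Lebesgue measure zero.
\item[(b)] Every trajectory $X$ on $[a,b]$ with $X(b)\notin N$ is isolated. In particular, each point outside $N$ has a unique maximal backward trajectory, and if $\tau(x)>0$, then exactly one trajectory on $[0,\tau(x))$ starts at $x$.
\item[(c)] For every $R>0$ there is $C_R$ such that, for all $t>0$, the set $\{x\in B_R:\tau(x)<t\}$ has outer measure at most $C_Rt$. In particular, $\tau>0$ almost everywhere.
\end{itemize}
\end{theorem}

\begin{proof}
We start with (b). If $X(b)\notin N$, then $X$ passes through no junction. For any trajectory on a subinterval, the set of times at which it agrees with $X$ is therefore both open and closed in that subinterval. So $X$ is isolated. The remaining assertions follow from this and Lemma \ref{L:closure}.

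Fix $R>0$. Choose a smooth $\chi\ge0$ supported in $B=B_{R+2}$ and equal to $1$ on $B_{R+1}$. The truncated system of Lemma \ref{L:eta} satisfies (H1) and (H2), has speed at most some $V>0$, and agrees with \eqref{DI} on $B_{R+1}$. For $T>0$, take the measure $\eta$ of that lemma. By Theorem \ref{T:iso} and inner regularity, it is concentrated on a $\sigma$-compact set $\Gamma_T$ of isolated trajectories of the truncated system.

Suppose that $VT<R$. The curves in $\Gamma_T$ that end in $B_{R-VT}$ stay in $B_R$. Their initial points form a $\sigma$-compact set $E_T\subset B_R$, and
\begin{equation}\label{start}
|E_T|\ge e^{-cT}\eta_0(E_T)\ge e^{-cT}|B_{R-VT}|\ge|B_R|-C_RT.
\end{equation}
No point of $E_T$ is a branching point. Letting $T\to0$, we see that the branching points in $B_R$ form a null set. For any $T$, almost every $z\in B_R$ is the endpoint of a curve $X\in\Gamma_T$, and such a $z$ is not a merging point. Hence the junctions in $B_R$ form a null set.

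Suppose that such an endpoint $z$ is reached from a point $x$, in a time $t\in(0,T)$, along a trajectory in $B_R$. Since $X$ is isolated, $x=X(T-t)$, and $x$ is not a junction. So the points reachable from junctions within $B_R$ in time less than $T$ form a null set. Taking the union over all positive integers $R$ and $T$ proves (a).

By (a), we may now choose $\Gamma_T$ so that all its curves end outside $N$. Then $\tau\ge T$ on $E_T$, and \eqref{start} proves (c) for $t<R/V$. Increasing $C_R$ covers the other values of $t$.
\end{proof}

\begin{theorem}\label{T:network}
Let $f:\R^n\to2^{\R^n}$ be maximal monotone with nonempty values. Let $\Phi$ have nonempty, closed and convex values and satisfy \eqref{Pk} for some $\kappa\ge0$. Then, for every $\alpha>0$, conclusions (a)--(c) of Theorem \ref{T:main} hold for the network \eqref{NN}.
\end{theorem}

\begin{proof}
The mapping \eqref{Gnet} satisfies
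\[
\|G(x,p)-G(y,q)\|\le2\|p-q\|+(\alpha+\kappa)\|x-y\|.
\]
Moreover, $G(x,\cdot)$ is the gradient of the convex function
\[
p\mapsto\tfrac12\dist(p-\alpha x,\Phi(x))^2+\alpha\ip{x}{p}.
\]
Thus (H2) and (H3) hold.
\end{proof}

For Hamiltonian systems, Theorem \ref{T:main} applies in both time directions. Let $J$ be the standard symplectic matrix on $\R^{2d}$, and let $\partial H$ be the Clarke subdifferential \cite{Cla}.

\begin{theorem}\label{T:Ham}
Let $H=H_1-H_2$, where $H_1,H_2:\R^{2d}\to\R$ are convex. For almost every $z_0\in\R^{2d}$, the problem
\begin{equation}\label{Ham}
\dot z\in J\partial H(z),\qquad z(0)=z_0,
\end{equation}
has exactly one maximal locally absolutely continuous solution.
\end{theorem}

\begin{proof}
Solutions exist because $\partial H$ is upper semicontinuous with nonempty compact convex values. Since $\partial H\subset\partial H_1-\partial H_2$, every solution is a trajectory of \eqref{DI} with $f_i=\partial H_i$ and $G(z,p_1,p_2)=-J(p_1-p_2)$. The matrix $J$ is skew-symmetric, so both $G$ and $-G$ satisfy (H2) and (H3). The two systems are time reversals of each other and have the same junctions. Let $N_+$ and $N_-$ be their exceptional sets, both null by Theorem \ref{T:main}. If $z_0\notin N_+\cup N_-$, then no trajectory through $z_0$ meets a junction, in the past or in the future. Any two such trajectories therefore agree on their common interval.
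\end{proof}

\begin{remark}
Taking $H(q,p)=\frac12\|p\|^2+U(q)$ covers Newton's equation $\ddot q\in-\partial U(q)$ for every finite convex or DC potential $U$.

Next, let $K\subset\R^{2d}$ be any convex body with $0$ in its interior, and let $H$ be the square of its gauge. The initial points at which \eqref{Ham} has several maximal solutions form a cone of measure zero. By Fubini's theorem, this cone meets $\partial K$ in a set of surface measure zero. Thus exactly one generalized characteristic, parametrized by \eqref{Ham}, passes through almost every point of $\partial K$.
\end{remark}

\begin{remark}
Theorem \ref{T:main} also applies to $\dot x\in-\nabla\psi(\partial\varphi(x))$ when $\varphi$ and $\psi$ are finite and convex and $\nabla\psi$ is locally Lipschitz. This includes gradient flows of finite convex functions in the Minkowski normed spaces of \cite{OS}.
\end{remark}

\section{Stability analysis}\label{Sec:5}

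Outside $N$, uniqueness lets us transfer estimates from smooth approximations of the network to all its trajectories. We illustrate this with an exponential estimate. The Lyapunov function is a regularized gap function, and its use for descent goes back to Fukushima \cite{Fuk} and Mastroeni \cite{Mas}.

\begin{theorem}\label{T:stab}
In the setting of Theorem \ref{T:network}, suppose that $\Phi$ has bounded values and that $f$ is $\beta$-strongly monotone with $\beta>\kappa$. Put $\gamma=\min\{\beta-\kappa,\alpha/2\}$. Then \eqref{IQVIP} has a unique solution $x^*$. For each $x_0$ there are a constant $C(x_0)$ and a trajectory on $[0,\infty)$ starting at $x_0$ such that
\[
\|x(t)-x^*\|\le C(x_0)e^{-\gamma t}.
\]
Every trajectory starting at $x_0$ satisfies this estimate for $0\le t<\tau(x_0)$.
\end{theorem}

\begin{proof}
Let $\sigma_x(u)=\max_{y\in\Phi(x)}\ip{u}{y}$ and $e_x(u)=\max_{y\in\Phi(x)}(\ip{u}{y}-\frac12\|y\|^2)$. We have $\nabla e_x=P_{\Phi(x)}$ and $\sigma_x(u)=\lim_{s\to\infty}e_x(su)/s$. So \eqref{Pk} implies that
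\begin{equation}\label{supp}
\sigma_x-\sigma_{x'}\text{ is Lipschitz with constant }\kappa\|x-x'\|.
\end{equation}
If $x$ and $x'$ solve \eqref{IQVIP} with $p\in f(x)$ and $p'\in f(x')$, then
\[
\ip{p-p'}{x-x'}\le\sigma_x(-x')-\sigma_x(-x)+\sigma_{x'}(-x)-\sigma_{x'}(-x')\le\kappa\|x-x'\|^2.
\]
Since $\beta>\kappa$, we get $x=x'$.

Suppose first that $f$ is smooth. At a point $x$, put $y=P_{\Phi(x)}(f(x)-\alpha x)$, $v=y-f(x)$ and $w=-v-\alpha x$. Then $y\in\partial\sigma_x(w)$, so $w$ maximizes
\[
\Psi(x,u)=\sigma_x(-\alpha x)-\sigma_x(u)+\ip{f(x)}{u+\alpha x}-\tfrac12\|u+\alpha x\|^2
\]
over $u$. The maximum is the locally Lipschitz function
\[
V(x)=\tfrac12\|v\|^2+\Delta,\qquad\Delta=\sigma_x(-\alpha x)+\alpha\ip{x}{y}\ge0.
\]
Let $x'=x+hv$ with $0<\alpha h\le1$, and let $v',w'$ correspond to $x'$. Since $-\alpha x'=(1-\alpha h)(-\alpha x)+\alpha hw$, convexity gives
\[
\sigma_x(-\alpha x')-\sigma_x(-\alpha x)\le-\alpha h(\Delta+\ip{v}{y}).
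\]
Using also \eqref{supp}, we obtain
\begin{align*}
V(x')-V(x)&\le\Psi(x',w')-\Psi(x,w')\\
&\le\kappa h\|v\|\|v'\|-\alpha h(\Delta+\ip{v}{y})-\ip{f(x')-f(x)}{v'}\\
&\qquad+\alpha h\ip{f(x)+v'}{v}+\tfrac12\alpha^2h^2\|v\|^2.
\end{align*}
Divide by $h$ and let $h\to0$. Along the trajectory,
\[
\dot V\le-(\beta-\kappa)\|v\|^2-\alpha\Delta\le-2\gamma V
\]
almost everywhere. Thus $\|\dot x(t)\|\le\sqrt{2V(x_0)}\,e^{-\gamma t}$, and the trajectory exists for all $t\ge0$ and converges to an equilibrium.

For general $f$, apply this to the mollifications $f^k$, which are $\beta$-strongly monotone. The corresponding values $V(x_0)$ are bounded in $k$. We get equi-Lipschitz trajectories $x_k$ starting at $x_0$ and equilibria $x_k^*$ with $\|x_k(t)-x_k^*\|\le C(x_0)e^{-\gamma t}$. Along a subsequence, $x_k$ converges locally uniformly, and $x_k^*$ and $f^k(x_k^*)$ converge. By \eqref{moll}, the limit of $x_k^*$ solves \eqref{IQVIP}. By Lemma \ref{L:closure}, the limit of $x_k$ is the required trajectory. The last assertion follows from Theorem \ref{T:network}.
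\end{proof}

\section{Discretization of the network}\label{Sec:6}

Consider the explicit scheme of \cite{DR}, now with inexact observations $p_k$ of $f(z_k)$:
\begin{equation}\label{Euler}
z_{k+1}=z_k+\lambda_k\{P_{\Phi(z_k)}(p_k-\alpha z_k)-p_k\},\qquad t_k=\sum_{j<k}\lambda_j.
\end{equation}
Because our uniqueness theorem covers all trajectories, it identifies the limit of the scheme from each individual initial point. Neither smoothing of $f$ nor averaging over initial points is needed.

\begin{theorem}\label{T:Euler}
In the setting of Theorem \ref{T:network}, let $0<T<\tau(x_0)$, and let $x$ be the trajectory starting at $x_0$. For each $\varepsilon>0$ there is $\delta>0$ with the following property. If $\|z_0-x_0\|\le\delta$, and if $0<\lambda_k\le\delta$ and $\dist(p_k,f(z_k))\le\delta$ for all $k$, then \eqref{Euler} satisfies $\|z_k-x(t_k)\|\le\varepsilon$ whenever $t_k\le T$.
\end{theorem}

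\begin{proof}
Otherwise there are runs of the scheme with $\delta_j\to0$ whose piecewise linear interpolations $z^j$ first reach distance $\varepsilon$ from $x$ at times $T_j\le T$. Extend $z^j$ as a constant after $T_j$. Since $f$ is locally bounded, these curves are equi-Lipschitz. Along a subsequence, $z^j\to z$ uniformly and $T_j\to T_*$. We have $z(0)=x_0$ and $\|z(T_*)-x(T_*)\|=\varepsilon$. Upper semicontinuity of $f$ and Lemma \ref{L:closure} show that $z$ is a trajectory on $[0,T_*]$. This contradicts Theorem \ref{T:network}.
\end{proof}

\section{An example}\label{Sec:7}

The order of the bound in Theorem \ref{T:main}(c) is optimal. Indeed, for $n=1$, $\Phi\equiv\{0\}$ and $f=\partial|\cdot|$, we have $N=\{0\}$ and $\tau(x)=|x|$. The next example shows that trajectories may branch after entering $N$, even if $f$ is continuous and strongly monotone and $\Phi$ is constant.

\begin{example}
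Let $n=3$, $\alpha=1$ and $\Phi\equiv(-\infty,0]^3$. Write $x=(s,y)\in\R\times\R^2$, and take positive parts componentwise. For $t>0$ define
\[
u(t)=t^3\Big(\sin\frac1t-\frac12,\ -\sin\frac1t-\frac12\Big),\qquad
y_*(t)=-\int_0^te^{\theta-t}u(\theta)^+\,d\theta,
\]
and $q=u-y_*$. The periodic functions $(\pm\sin-\frac12)^+$ have the same positive mean. Integration by parts therefore gives $y_*(t)=-ct^4(1,1)+O(t^5)$ with $c>0$. It follows that
\[
q=O(t^3),\qquad\dot q=O(t),\qquad\dot y_*=O(t^3),\qquad\ip{q}{y_*}=ct^7+O(t^8).
\]
For $0<t\le\delta$, with $\delta$ small, put
\[
A=\frac{qq^\top}{\ip{q}{y_*}}+\frac1t\Big(I-\frac{y_*y_*^\top}{\|y_*\|^2}\Big),\qquad
U(t,y)=\frac{Ay}{\max\{1,\ip{Ay}{y}/\ip{q}{y_*}\}^{1/2}}.
\]
The matrix $A$ is symmetric and positive semidefinite, with $\|A\|=O(t^{-1})$ and $\det A=\ip{q}{y_*}/(t\|y_*\|^2)$. So both eigenvalues are comparable to $t^{-1}$. Also $\|\dot A\|=O(t^{-3})$ and $\frac{d}{dt}\ip{q}{y_*}=O(t^5)$. Hence, uniformly in $y$,
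\[
\|U\|\le Ct^3\quad\text{and}\quad\|\partial_tU\|\le Ct^{-2}\|U\|\le C^2t\quad\text{for almost every }t.
\]
The mapping $U(t,\cdot)$ is the gradient of a convex increasing function of the norm $\ip{Ay}{y}^{1/2}$, so it is monotone. Moreover, $U(t,0)=0$ and $U(t,y_*(t))=q(t)$.

For $-\delta\le t\le0$, put $U_i(t,y)=t^2\min\{1,y_i^+\}^{1/2}$ for $i=1,2$. On $[-\delta,\delta]\times\R^2$, the mapping $U$ is continuous, monotone in $y$, and Lipschitz in $t$ with constant $O(\delta)$. Let $t(s)=-\log(-s)$ on $[-e^{\delta},-e^{-\delta}]$, extended continuously as a constant on each side. Define
\[
f(s,y)=\big(2s,\ 2y+U(t(s),y)\big).
\]
This mapping is continuous. It is $1$-strongly monotone for small $\delta$, because
\[
\ip{f(x)-f(x')}{x-x'}\ge2\|x-x'\|^2-O(\delta)\,|s-s'|\,\|y-y'\|.
\]
For $s<0$ the network reads
\[
\dot s=-s,\qquad\dot y=-\big(y+U(t(s),y)\big)^+-y.
\]

Start at a time $t_0\in(-\delta,-\delta/2)$ from $s=-e^{-t_0}$ and any $y$ with $y_i>0$ and $\sqrt{y_i}<\delta^3/48$. The system is autonomous, and these initial points fill a nonempty open subset of $\R^3$. We have $s=-e^{-t}$, and $\frac{d}{dt}\sqrt{y_i}\le-t^2/2$ while $y_i>0$ and $t\le0$. Each $y_i$ therefore reaches zero before time $0$, and we let it stay there. The trajectory arrives at $(-1,0,0)$ at time $0$. From there it can continue on $[0,\delta]$ as either
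\[
(-e^{-t},0,0)\qquad\text{or}\qquad(-e^{-t},y_*(t)),
\]
since $y_*+U(t,y_*)=u$ and $\dot y_*=-u^+-y_*$. So every point of an open set is the initial point of two different trajectories.
\end{example}

\section{Conclusion}\label{Sec:8}

Under the projection condition \eqref{Pk}, an everywhere defined maximal monotone mapping on $\R^n$ determines the trajectories of the network \eqref{NN} outside a forward invariant null set. Until that set is reached, the explicit scheme follows the unique trajectory. The example shows that this restriction cannot be dropped, even for almost every initial point. For DC Hamiltonian systems, almost every trajectory avoids the junctions throughout its life and is unique on its maximal interval.

\begin{remark}
The symmetry hypothesis (H3) enters the proof of Theorem \ref{T:main} only through Lemma \ref{L:eta}. We do not know whether Theorem \ref{T:main}(a) holds under (H1) and (H2) alone.
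\end{remark}

\end{document}
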